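# On the overlap required by the asynchronous multisplitting block two-stage methods for discrete elliptic systems

Claude

*Autonomous unpublished manuscript*

## Introduction

Let

$$Au=G(u) \tag{1}$$

be a large sparse system of mildly nonlinear equations whose unknowns are partitioned into blocks.

Bai, Migallón, Penadés and Szyld [2] proved the convergence of asynchronous two-stage methods for (1) when $A$ is a block H-matrix and $G$ is block P-bounded with a sufficiently small bound. Evans and Bai [1] extended this theory to the GAMBT-AOR method, in which each block has its own relaxation parameters. Such methods leave much to the user: the blocks, splittings, overlap, weights, parameters and inner iterations. One may therefore hope that suitable choices will give convergence for every positive definite discretization of an elliptic system.

The known results leave this possibility open. The criterion of Chazan and Miranker [3] concerns one given iteration matrix with scalar blocks, and the block contraction condition of El Tarazi [4] is a sufficient one. Asynchronous optimized Schwarz methods were analyzed for scalar model equations in [5]. Results for more general positive definite problems use randomization and bounded delays [6], [7], or a global coupling problem [8].

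In this paper we show that no choice with small subdomains succeeds, even when $G$ is constant. Consider isotropic linear elasticity with positive Lamé constants and Dirichlet conditions, discretized by central differences or multilinear elements on a uniform grid of side about $2n$. Suppose that a stationary linear method converges for all initial vectors and all the (possibly unbounded) delays admitted in [1]. We prove that, for large $n$:

(a) in three dimensions, if the blocks have any shapes and diameter at most a fixed number $m$, then some update uses a residual at distance at least $n^{c}$, where $c>0$ depends on $m$ and the stencil;

(b) in two and three dimensions, if the blocks are single nodes, then this distance is at least $cn$, which is the best possible order.

Thus subdomains of bounded size cannot give a convergent method as the grid grows. Both statements are special cases of theorems on elliptic difference systems, which need only a uniform patch of the grid and a bound on $\|A^{-1}\|$. We know of no earlier lower bound for these equations that covers all splittings and weights.

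The proofs show that convergence forces a maximum principle. The closest earlier work is that of Pólya [9] and of Kresin and Maz'ya [10] on the failure of maximum principles for the values of solutions of elliptic systems, and the last step in the proof of (b) uses their idea. That idea does not give (a). A norm on a large block can measure differences of the displacement, and the divergence of a solution of the continuous equations does obey a maximum principle. The obstruction in (a) is instead that the determinant of the discrete symbol cannot be factored.

The next section describes the problems and methods. The one after it contains five lemmas, and the last section proves the lower bounds and applies them to elasticity.

## Establishments of the problems and methods

For $x\in\mathbb Z^\nu$, $\nu\ge2$, let $|x|$ be the maximum norm, and put $Q_t=\{x:|x|\le t\}$. Distances and diameters refer to this norm, while $\|\cdot\|$ is the Euclidean or spectral norm. Consider the difference operator and its symbol

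$$(\mathcal Au)(x)=\sum_{|j|\le1}a_ju(x+j),\qquad a(z)=\sum_{|j|\le 1}a_jz^j,\qquad a_{-j}=a_j^T\in\mathbb R^{d\times d}.$$

With $\mathbf 1=(1,\dots,1)$, we always assume ellipticity:

**(E)** $a(\mathbf 1)=0$, and $a(e^{i\xi})\ge c_0\|\xi\|^2I$ on $[-\pi,\pi]^\nu$ for some $c_0>0$.

The first derivatives of $a$ then vanish at $\mathbf 1$, so $\mathcal A$ annihilates affine functions. Each of the two general theorems needs one further condition:

**(F)** every irreducible factor of $\det a$ in $\mathbb R[z_1^{\pm1},\dots,z_\nu^{\pm1}]$ vanishes at $\mathbf 1$ to order at least three;

**(Q)** for each nonzero $f\in\mathbb R^d$ there is a homogeneous quadratic polynomial $v$ with $\mathcal Av=0$ and $f^Tv(x)=-\|x\|^2$.

The unknowns of (1) are vectors $u(x)\in\mathbb R^d$ at the nodes of a finite set $\mathcal N\subset\mathbb Z^\nu$. We write $A\in\mathbb A(n,\beta)$ if $\mathcal N\supset Q_{n+1}$, the matrix $A$ is symmetric and nonsingular, and

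$$(Au)(x)=(\mathcal Au)(x)\quad(x\in Q_n),\qquad \|A^{-1}\|\le\beta n^2 .$$

By (E) and the discrete Poincaré inequality, this includes the Dirichlet problem on any set $Q_{n+1}\subset\mathcal N\subset Q_{Cn}$, with $\beta$ independent of $n$.

Partition $\mathcal N$ into blocks of diameter at most $m$, and let $u_\ell$ be the part of $u$ in block $\ell$. Take $G\equiv b$, which is block P-bounded with $P=0$.

THE GENERAL METHOD: Given a matrix $R$ and an initial vector $u^0$, compute

$$u^{p+1}=Tu^{\tau(p)}+Rb,\qquad T=I-RA,\qquad u^{\tau(p)}=\big(u_\ell^{\tau_\ell(p)}\big)_\ell . \tag{2}$$

The method is *convergent* if $u^p\to A^{-1}b$ for every $u^0$ whenever $0\le\tau_\ell(p)\le p$ and $\tau_\ell(p)\to\infty$ for all $\ell$. It has *range* $w$, an integer, if $R$ does not couple nodes at distance greater than $w$. Nothing else is assumed about $R$.

To see that this covers the GAMBT-AOR method, let $A=B_i-C_i$ be its outer splittings and $E_i$ its weights. Let $B_i=M_{i\ell}-N_{i\ell}$ be the inner splitting with the parameters of block $\ell$. Fix the numbers $s_i$ of inner iterations, and let all processors update all blocks from the same delayed vector. Formulas (4)–(5) of [1] then become (2), where block row $\ell$ of $R$ is that of

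$$\sum_iE_i\sum_{k=0}^{s_i-1}(M_{i\ell}^{-1}N_{i\ell})^kM_{i\ell}^{-1}.$$

Suppose that $E_i$ vanishes outside a subdomain $\Omega_i$, which $M_{i\ell}$ and $N_{i\ell}$ do not couple to its complement. Then the range is at most the largest diameter of a subdomain.

## Preliminaries

Below, $C$ and $c$ denote positive constants that depend only on the stencil, $m$ and $\beta$, unless stated otherwise. The first lemma is a converse of the condition in [4]. Its invariant sets are of the kind constructed by Protasov [11].

**Lemma 1** *If (2) is convergent, there are norms $\|\cdot\|_\ell$ on the blocks and a number $\vartheta<1$ such that $\max_\ell\|(Tu)_\ell\|_\ell\le\vartheta\max_\ell\|u_\ell\|_\ell$ for all $u$.*

Proof: By passing to the errors we may take $b=0$. For a tuple $V=(V_\ell)$ of compact sets put $\Phi(V)_\ell=\sum_jT_{\ell j}V_j$. Call $V$ null if $\Phi^k(V)$ shrinks to zero. Sums, differences and convex hulls of null tuples are null.

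Let $u^1=Tu^0$ and $V_\ell=\{u_\ell^0,u_\ell^1\}$. Continue (2) in finite stages. In stage $k+1$, let $u^{\tau(p)}$ run through the product of the sets $\Phi^k(V)_\ell$, whose elements were produced in stage $k$. These delays are admissible, so $V$ is null. Hence so is $V-V=(\{0,\pm y_\ell\})_\ell$, where $y=(I-T)u^0$.

Convergence without delays shows that $I-T$ is nonsingular, so $y$ is arbitrary. Taking convex hulls and summing over the coordinate vectors, we find that the tuple $V^*$ of unit cubes is null. Choose $k$ with $\Phi^k(V^*)\subset\frac12V^*$, and put $\vartheta=2^{-1/k}$. Then $V'=\sum_{i<k}\vartheta^{-i}\Phi^i(V^*)$ satisfies $\Phi(V')\subset\vartheta V'$. Take the sets $V'_\ell$ as unit balls. ∎

For a node $x$ in block $\ell$, put $\pi_x(u)=\|u_\ell\|_\ell$. Let $W=w+m+1$, and call two nodes *adjacent* if their distance is at most $W$ or both lie outside $Q_{n-W}$. Block row $\ell$ of $T$ involves only nodes adjacent to $x$. If $Au$ vanishes within distance $W$ of $x$, then $u_\ell=(Tu)_\ell$, and therefore $\pi_x(u)\le\vartheta\pi_{x'}(u)$ for some adjacent $x'$. This gives the maximum principle

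$$\max_{x\in S}\pi_x(u)\le\max\{\pi_{x'}(u): x'\notin S,\ x'\text{ adjacent to a node of }S\}, \tag{3}$$

whenever $Au$ vanishes within distance $W$ of $S$.

The *window* of $u$ at $x$ is $u[x]=(u(x+j))_{j\in Q_m}$. For $x\in Q_{n-W}$ we may regard $\pi_x$ as a seminorm of $u[x]$. A *polynomial solution* is a vector polynomial $v$ with $\mathcal Av=0$. Let $X$ be the space of their windows $v[0]$, and fix $K$ such that degrees at most $K$ already give all of $X$. For $m=0$ we have $X=\mathbb R^d$, and we take $K=0$.

Over a field $\mathbb K\supset\mathbb R$, the polynomial solutions are the $\mathbb K$-linear combinations of the real ones, and their windows form $X_{\mathbb K}=X\otimes\mathbb K$. Such a solution $u$ is *constant modulo* a subspace $Z\subset X_{\mathbb K}$ if $u[j]-u[0]\in Z$ for all $j$.

**Lemma 2** *Assume (F). Let $\mathbb K\supset\mathbb R$ be a field in which $-1$ is not a square, and let $Z$ be a proper subspace of $X_{\mathbb K}$.*

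*(a) Some polynomial solution $u^*$ is constant modulo $Z$ and has $u^*[0]\notin Z$.*

*(b) Let $u^*$ be any such solution. Suppose that every polynomial solution $u$ that is constant modulo $Z$ has $u[0]\in Z+\mathbb Ku^*[0]$. Then there are a polynomial solution $v$ and vectors $b_k\in X_{\mathbb K}$ with*

$$v[j]\equiv v[0]+\sum_{k=1}^\nu j_kb_k-\|j\|^2u^*[0]\pmod Z,\qquad j\in\mathbb Z^\nu. \tag{4}$$

*(c) There is $r_0$ such that every real $u$ with $\mathcal Au=0$ on $x+Q_{r_0}$ has $u[x]\in X$.*

Proof: We use the standard duality between difference equations and modules [12]. Put

$$\mathcal R=\mathbb K[z_1^{\pm1},\dots,z_\nu^{\pm1}],\qquad \mathfrak m=(z_1-1,\dots,z_\nu-1),\qquad M=\mathcal R^{1\times d}/\mathcal R^{1\times d}a .$$

A row $\sum f_jz^j$ acts on a grid function $v$ by $\sum f_jv(j)$. Solutions of $\mathcal Av=0$ are thus the $\mathbb K$-linear functionals on $M$. The polynomial solutions are those that vanish on some $\mathfrak m^kM$.

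We first show that

$$r\in\mathcal R,\quad 0\ne f\in M,\quad rf=0\quad\Longrightarrow\quad r\in\mathfrak m^3. \tag{5}$$

A real irreducible polynomial is either absolutely irreducible or the product of two nonassociate conjugate absolutely irreducible factors. It therefore stays irreducible over $\mathbb K$, and (F) holds in $\mathcal R$. Represent $f$ by a row, so that $rf=ga$ and $rf\operatorname{adj}(a)=g\det a$. If $r\neq0$ were prime to $\det a$, it would divide $g$, and $f$ would vanish in $M$. Hence (F) gives (5).

We also need two facts from [13, Corollaries 2.5 and 10.10]. By Nakayama's lemma, a finitely generated module $N$ with $N=\mathfrak mN$ is annihilated by some $r\equiv1\pmod{\mathfrak m}$. By the Artin–Rees lemma, a submodule $N\subset M$ satisfies $N\cap\mathfrak m^kM\subset\mathfrak m^3N$ for some $k$. The first fact and (5) show that $N\ne\mathfrak mN$ for every nonzero submodule $N$ of $M$. The second shows that every functional on $N/\mathfrak m^3N$ extends to a polynomial solution.

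In particular, no nonzero $f\in M$ vanishes on all polynomial solutions. For $\mathbb K=\mathbb R$, each of the finitely many linear equations defining $X$ is therefore a finite combination of the equations $(\mathcal Au)(j)=0$. This proves (c).

Now let $E\ne0$ be the image in $M$ of the window functionals that vanish on $Z$, and put $N=\mathcal RE=E+\mathfrak mN$. A polynomial solution $u$ is constant modulo $Z$ exactly when it vanishes on $\mathfrak mN$. The classes of the resulting windows $u[0]$ modulo $Z$ thus form the dual space of $N/\mathfrak mN$. This proves (a).

In case (b), $N/\mathfrak mN$ has dimension one. Choose $f_0\in E$ with $f_0(u^*)=1$. Nakayama's lemma for $N/\mathcal Rf_0$ gives $r\equiv1\pmod{\mathfrak m}$ with $rN\subset\mathcal Rf_0$. By (5), the relation $rf=\psi(f)f_0$ defines an $\mathcal R$-linear map $\psi:N\to\mathcal R/\mathfrak m^3$. Evaluating this relation at $u^*$ gives $\psi(f)(\mathbf 1)=f(u^*)$.

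The linear functional $\Gamma(z^j)=-\|j\|^2$ vanishes on $\mathfrak m^3$. Hence $\Gamma\circ\psi$ vanishes on $\mathfrak m^3N$ and extends to a polynomial solution $v$. For $f\in E$, write $\psi(f)=\sum\psi_iz^i$. Then

$$f(v[j])=-\sum_i\psi_i\|i+j\|^2=-f(u^*)\|j\|^2+\text{an affine function of }j .$$

This is (4). ∎

The next two lemmas remove the influence of the boundary. Let $\nabla$ denote the forward difference in any one coordinate direction.

**Lemma 3** *If $\mathcal Ag=0$ on $x+Q_L$, where $L\ge1$, and $0\le k\le L/2$, then, with $0^0=1$,*

$$\|\nabla^kg(x)\|\le C(Ck/L)^kL^{-\nu/2}\,\|g\|_{\ell_2(x+Q_L)} .$$

Proof: Let $\Theta=\max_\xi\|a(e^{i\xi})\|$. Define a polynomial $P_N$ of degree $N$ by

$$P_N(\Theta\sin^2\varphi)=\frac{\sin(2N+1)\varphi}{(2N+1)\sin\varphi}.$$

Then $P_N(0)=1$, and (E) gives $\|P_N(a(e^{i\xi}))\|\le\min\{1,C/((2N+1)\|\xi\|)\}$. Consider

$$\big(\nabla P_{\lfloor L/(4k)\rfloor}(\mathcal A)\big)^k\,P_{\lfloor L/(4\nu)\rfloor}(\mathcal A)^\nu ,$$

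omitting the first factor if $k=0$. This convolution has its kernel in $Q_L$, and applied to $g$ it takes the value $\nabla^kg(x)$ at $x$. Its symbol is bounded by $(Ck/L)^k\min\{1,C/(L\|\xi\|)\}^\nu$. Parseval's identity and the Cauchy–Schwarz inequality finish the proof. ∎

**Lemma 4** *Assume (F) or $m=0$. There is a number $\Lambda=Cn^{CK}\ge1$ with the following property for large $n$. Let $A\in\mathbb A(n,\beta)$, $n/4<|x^0|\le n/2$ and $y\in X$. Then there is $u$ such that $Au$ is supported in $Q_{n/8}$, $u[x^0]=y$, and*

$$u[x]\in X,\qquad \|u[x]\|\le\Lambda\|y\|\qquad(n/5\le|x|\le n/4).$$

Proof: If $x\in Q_{n/2}$ and $b$ vanishes on $x+Q_{n/50}$, then Lemma 3 with $k=0$ gives

$$\|(A^{-1}b)[x]\|\le Cn^{2-\nu/2}\|b\|. \tag{6}$$

Place a unit vector $f\in X$ on the window at $x^0$, extend it by zero, and put $g=n^{\nu-2}A^{-1}f$. We shall bound $g$ from below near the origin by a three-balls argument; compare [14].

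By (6) and the symmetry of $A$, the $\ell_2$ norm of $g$ outside $x^0+Q_{n/50}$ is at most $Cn^{\nu/2}$. On $U=\{x\in Q_{0.9n}:|x-x^0|\ge n/20\}$, Lemma 3 therefore gives

$$\|\nabla^kg(x)\|\le C(Ck/n)^k,\qquad 0\le k\le n/200. \tag{7}$$

Let $L=\lfloor c_1n\rfloor$ with $c_1$ small. Consider a grid segment in $U$, numbered $0,\dots,2L$, and suppose that $\|g\|\le\varepsilon$ on its first half. For $1\le k\le L$, interpolate $g$ at $0,H,\dots,(k-1)H$, where $H=\lfloor L/k\rfloor$. On the whole segment, the moduli of the Lagrange polynomials have sum at most

$$\frac{(4L/H)^{k-1}}{(k-1)!}\le(8e)^k\le32^k.$$

A divided difference of order $k$ at integer points is a convex combination of intermediate values of $\nabla^kg/k!$ [15]. By (7), the interpolation error is thus at most $C(2CLk/n)^k/k!$, which is at most $C2^{-k}$ for small $c_1$.

If $e^{-\sqrt n}\le\varepsilon<1$, the choice $k=\lceil\log_{64}(1/\varepsilon)\rceil$ gives $\|g\|\le C\varepsilon^{1/6}$ on the whole segment. For $\varepsilon\ge1$ the same bound follows from (7).

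Since $\nu\ge2$, every node of the shell $0.6n\le|x|\le0.85n$ can be reached from a cube in $Q_{n/10}$ through a bounded number of face-adjacent cubes of side $L$ lying in $U$. Hence, for a constant $c>0$,

$$\max_{\rm shell}\|g\|\le C\max\Big\{e^{-\sqrt n},\ \max_{Q_{n/10}}\|g\|\Big\}^{c}. \tag{8}$$

Choose, linearly in $f$, a polynomial solution of degree at most $K$ with window $f$ at the origin, and let $v$ be its translate to $x^0$. Let $\chi$ be a smooth cutoff on the scale $n$, equal to one on $Q_{0.7n}$ and to zero outside $Q_{0.8n}$. Then $A(\chi v)=\mathcal A(\chi v)$ is supported in the shell. It is $O(n^{K-2})$, because $\mathcal A$ annihilates affine functions. Thus

$$1=f^Tv[x^0]=n^{2-\nu}g^TA(\chi v)\le Cn^K\max_{\rm shell}\|g\|.$$

Together with (8) and Lemma 3, this yields

$$\|A^{-1}f\|_{\ell_2(Q_{n/8})}\ge cn^{2-\nu/2-CK}. \tag{9}$$

For $b$ supported in $Q_{n/8}$, the windows of $A^{-1}b$ at $n/5\le|x|\le n/2$ lie in $X$, by Lemma 2(c) or because $m=0$. Inequality (9) bounds from below the adjoint of the map $b\mapsto(A^{-1}b)[x^0]\in X$. Hence $y$ has a preimage with $\|b\|\le Cn^{\nu/2-2+CK}\|y\|$. Apply (6) to $u=A^{-1}b$. ∎

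We can now replace the seminorms $\pi_x$ by a single one.

**Lemma 5** *Assume (F) or $m=0$. Let $n$ be large, $A\in\mathbb A(n,\beta)$ and $W\le n/20$, and let (2) be convergent. For each $\varepsilon\in(0,1)$ there is a seminorm $q$ on $X$ with $\max_{\|y\|=1}q(y)=1$ such that*

$$q(v[0])\le(\Lambda/\varepsilon)^{16D/n}\max_{D\le|j|\le2D}q(v[j])+\varepsilon\|v[0]\| \tag{10}$$

*for all polynomial solutions $v$ and all integers $W\le D\le n/16$.*

Proof: Let $\|\pi_x\|$ be the maximum of $\pi_x$ on the unit sphere of $X$. It is positive, since constants are solutions. Apply (3), with $S=\mathcal N\setminus Q_{n/4}$, to the vectors of Lemma 4. We obtain

$$\max_{x\in Q_{n/2}}\|\pi_x\|\le\Lambda\max_{x\in Q_{n/4}}\|\pi_x\|. \tag{11}$$

Put $\phi(x)=(\Lambda/\varepsilon)^{-8\max\{0,|x|-n/4\}/n}$ and

$$q(y)=\max_{x\in Q_{n/2}}\phi(x)\pi_x(y)\Big/\max_{x\in Q_{n/2}}\phi(x)\|\pi_x\| .$$

By (11), a node with $|x|\ge3n/8$ contributes at most $\varepsilon\|y\|$ to $q(y)$. For any other node $x$, apply (3) to $v(\cdot-x)$ and $S=x+Q_{D-1}$. This gives

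$$\pi_x(v[0])\le\max_{D\le|j|\le2D}\pi_{x+j}(v[j]).$$

Here $x+j\in Q_{n/2}$ and $\phi(x)\le(\Lambda/\varepsilon)^{16D/n}\phi(x+j)$, which proves (10). ∎

## The lower bound theory

**Theorem 1** *Let the stencil satisfy (E) and (F), and fix $m\ge0$ and $\beta>0$. There are $c>0$ and $n_0$ such that, for $n\ge n_0$ and $A\in\mathbb A(n,\beta)$, every convergent method (2) with blocks of diameter at most $m$ has range $w\ge n^c$.*

Proof: Otherwise there are convergent methods for an infinite set of values of $n$, with $\ln W_n/\ln n\to0$. We shall magnify the seminorms of Lemma 5 repeatedly, until Lemma 2(b) applies.

*Step 1: a field of sequences.* Fix a nonprincipal ultrafilter on this set of values of $n$. All inequalities between sequences below are required only on a set of the ultrafilter, and the exponents $c$ may depend on the sequences.

Call a sequence *moderate* if its modulus is at most $n^c$ for every $c>0$, and *negligible* if its modulus is at most $n^{-c}$ for some $c>0$. A moderate real sequence that is not negligible has a moderate reciprocal. The moderate sequences modulo the negligible ones therefore form a field $\mathbb K\supset\mathbb R$, in which $-1$ is not a square.

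Elements of $X_{\mathbb K}$ are represented by moderate sequences in $X$. Polynomial solutions over $\mathbb K$ are represented by sequences of real polynomial solutions of fixed degree with moderate coefficients. The sequence $W=W_n$ is moderate. We omit the index $n$ from now on.

A sequence $q$ of convex 1-Lipschitz functions on $X$ is *admissible* if there is $c>0$ such that

$$q(v[0])\le\max_{D\le|j|\le2D}q(v[j])+n^{-c} \tag{12}$$

for all integers $W\le D\le n^c$ and all real polynomial solutions with $\|v[j]\|\le n^c$ on $Q_{2D}$. The seminorms of Lemma 5 with $\varepsilon=1/n$ form an admissible sequence $q^0$, with $c=1/4$.

We say that $y\in X_{\mathbb K}$ has *slope* $\zeta\in\mathbb K$ for $q$ if, for some $c>0$,

$$|q(y'+sy)-q(y')-s\zeta|\le n^{-c}\qquad\text{whenever }\|y'\|,|s|\le n^c. \tag{13}$$

Both (12) and (13) persist when $c$ is decreased. By the Lipschitz property, having a given slope does not depend on the representatives. The vectors that have a slope form a $\mathbb K$-subspace, on which the slope is unique and linear. Let $Z(q)$ be its kernel.

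For the seminorms $q^0$, we have $y\in Z(q^0)$ exactly when $q^0(y)$ is negligible. Their normalization shows that $Z(q^0)\ne X_{\mathbb K}$.

*Step 2: magnification.* Let $q$ be admissible, and let $u$ be a polynomial solution over $\mathbb K$ that is constant modulo $Z(q)$. We claim that there is an admissible $q'$ which retains all the slopes of $q$, and for which $y=u[0]$ has a slope. If $q$ consists of seminorms, this slope is $q(y)$.

Write $u[j]=y+\sum_{\alpha\ne0}j^\alpha y_\alpha$, a finite sum with $y_\alpha\in Z(q)$. Choose one exponent $c$ that serves in (12), and in (13) for the $y_\alpha$ and for a basis of the vectors that have a slope. Put

$$\delta=n^{-c/2},\qquad L=n^{c/6},\qquad h=\delta L.$$

Consider the second differences, with step $h$, of $t\mapsto q(ty)$ at the points $1,1+h,1+2h,\dots$ of $[1,2]$. There are at least $1/h$ of them, and their sum telescopes to at most $2h\|y\|$. At one such point $t$, therefore,

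$$q((t+h)y)-2q(ty)+q((t-h)y)\le2h^2\|y\|\le\delta. \tag{14}$$

Define the convex 1-Lipschitz function

$$q'(y')=\frac{q(ty+\delta y')-q(ty)}{\delta}.$$

To see that $q'$ is admissible, suppose that $D$ and the windows of $v$ on $Q_{2D}$ are bounded by $n^{c'}$, with $c'$ sufficiently small. Apply (12) to $tu+\delta v$, and remove the terms $tj^\alpha y_\alpha$ one at a time by (13). After division by $\delta$, the total error is $O(n^{-c/2})$. Dividing (13) by $\delta$ shows in the same way that the old slopes are retained.

Let $\zeta=q'(Ly)/L$. This number is moderate, and it equals $q(y)$ if $q$ is a seminorm. By (14), $q'(\pm Ly)\le\pm L\zeta+1$. For $|s|\le L$, convexity and the Lipschitz property now give

$$q'(y'+sy)-q'(y')\le s\zeta+|s|(1+2\|y'\|)/L .$$

The corresponding lower bound follows by replacing $s$ with $-s$ and using $q'(y'+sy)+q'(y'-sy)\ge2q'(y')$. Hence (13) holds for $q'$, $y$ and $\zeta$ with exponent $c/20$. The claim is proved.

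*Step 3: the contradiction.* By Lemma 2(a), there is a polynomial solution $u^*$ that is constant modulo $Z(q^0)$ and has $u^*[0]\notin Z(q^0)$. Scale it so that $q^0(u^*[0])=1$. By Step 2, there are admissible sequences $q$ for which $u^*$ is constant modulo $Z(q)$ and $u^*[0]$ has slope one. Among them choose one for which $Z=Z(q)$ has the largest dimension.

Let $u$ be any polynomial solution that is constant modulo $Z$. Step 2 gives $q'$ for which $u[0]$ has a slope $\zeta$. Then $u[0]-\zeta u^*[0]\in Z(q')$, and $Z(q')=Z$ by maximality. Thus Lemma 2(b) applies and gives a polynomial solution $v$ satisfying (4).

Put $B=\sum_k\|b_k\|$ and $D=\max\{W,\lceil B\rceil+1\}$. Both are moderate. The two sides of (4) differ by a polynomial in $j$ with coefficients in $Z$. By (13) and the Lipschitz property, uniformly for $D\le|j|\le2D$,

$$q(v[j])\le q(v[0])+B|j|-\|j\|^2+o(1)\le q(v[0])-1+o(1).$$

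This contradicts (12). ∎

The order three in (F) cannot be lowered to two. The five-point Laplacian has an irreducible symbol of order two, and for its Dirichlet problem the asynchronous Jacobi method converges with $m=w=0$.

For nodal blocks we obtain the exact order of the range.

**Theorem 2** *Let the stencil satisfy (E) and (Q), and fix $\beta>0$. There are $c>0$ and $n_0$ such that, for $n\ge n_0$ and $A\in\mathbb A(n,\beta)$, every convergent method (2) whose blocks are single nodes has range $w\ge cn$.*

Proof: Otherwise $W/n\to0$ along a sequence. Since $K=0$, the number $\Lambda$ is constant. Apply Lemma 5 with $\varepsilon=W/n$ and $D=W$. The factor in (10) tends to one, and a subsequence of the seminorms converges to a nonzero seminorm $q$ on $\mathbb R^d$.

Choose a point $y$ at which $q$ is positive and differentiable. Its gradient $f$ there is nonzero. Take $v$ from (Q), and apply (10) to $y+tv(\cdot/D)$ for fixed $t>0$. In the limit, with $x$ ranging over real points,

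$$q(y)\le\max_{1\le|x|\le2}q(y+tv(x)).$$

As $t\downarrow0$ the right side equals $q(y)-t+o(t)$, a contradiction. ∎

If $\mathcal N$ has diameter $O(n)$, the choice $R=A^{-1}$ shows that this order is sharp.

We now turn to elasticity with Lamé constants $\lambda,\mu>0$. For $0\le\theta<1/4$, put

$$s_k=2-z_k-z_k^{-1},\qquad \eta_k=1-\theta s_k,\qquad \delta_k=(z_k-z_k^{-1})/2,$$

and define

$$a=\mu(\operatorname{tr}H)I+(\lambda+\mu)H,\qquad H_{kk}=s_k\prod_{i\ne k}\eta_i,\qquad H_{kl}=-\delta_k\delta_l\prod_{i\ne k,l}\eta_i\quad(k\ne l). \tag{15}$$

Up to a power of the mesh size, $\theta=0$ gives central differences, and $\theta=1/6$ gives bilinear or trilinear finite elements.

**Theorem 3** *Fix $\lambda,\mu,\beta>0$ and $0\le\theta<1/4$, and let $A\in\mathbb A(n,\beta)$ for the stencil (15).*

*(a) If $\nu=3$, then for each fixed $m$ there is $c>0$ such that, for large $n$, every convergent method (2) with blocks of diameter at most $m$ has range at least $n^c$.*

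*(b) If $\nu=2$ or $3$, there is $c>0$ such that, for large $n$, every convergent method (2) with nodal blocks has range at least $cn$.*

*(c) In the respective cases, the same bounds hold for the range of any $R$ for which $RA$ is a block H-matrix of Type I or Type II, whatever norms are used on the blocks.*

Proof: Put $\epsilon=1/4-\theta$, $\kappa=\mu/(\lambda+\mu)\in(0,1)$, $t_k=\epsilon s_k/\eta_k$ and $\sigma=\sum_kt_k$. Let $g_k=\sqrt\epsilon\,\delta_k/(i\eta_k)$, so that $g_k^2=t_k(1-t_k)$. Then

$$a=\frac{\lambda+\mu}{\epsilon}\Big(\prod_k\eta_k\Big)\big(\kappa\sigma I+\operatorname{diag}(t_k^2)+gg^T\big). \tag{16}$$

On the unit torus $g$ is real and $1-4\theta\le\eta_k\le1$, so (E) holds.

On quadratics, $\mathcal A$ agrees with $-\mu\Delta-(\lambda+\mu)\operatorname{grad}\operatorname{div}$. By rotation and scaling it suffices to check (Q) for $f=e_1$, where we may take $v=-\|x\|^2e_1+(2+2\nu\kappa)x_1x_2e_2$. Theorem 2 gives (b).

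For (a) we show that $\det a$, which vanishes to order six at $\mathbf 1$, is irreducible over $\mathbb C$. The determinant $F$ of the last factor in (16) is a polynomial in $t_1,t_2,t_3$. For $t_3\in\{0,1\}$ we have $g_3=0$ and

$$F=(\kappa\sigma+t_3)(\kappa\sigma+t_1t_2)(\kappa\sigma+t_1+t_2-t_1t_2), \tag{17}$$

while

$$F(t,t,t)=t^3(t+3\kappa)^2(3\kappa+3-2t). \tag{18}$$

At $t_3=0$, the factors in (17) are proportional to $t_1+t_2+\alpha t_1t_2$ with $\alpha\in\{0,1/\kappa,-1/(1+\kappa)\}$. The restriction of $\det a$ to $z_3=1$ is therefore a constant times three distinct factors

$$s_1+s_2+\gamma s_1s_2,\qquad \gamma=\alpha\epsilon-2\theta>-1/2.$$

Each is irreducible. Indeed, after multiplication by $z_1$ it is a quadratic in $z_1$ with coprime coefficients. Its discriminant $s_2(4+(1+4\gamma)s_2)$ is a square in $\mathbb C(z_2)$ only for $\gamma=-1/2$.

The *width* of a Laurent polynomial in a variable is its largest exponent minus its smallest. Widths add in products and cannot grow under restriction. Both $\det a$ and its restriction have width six in $z_1$ and $z_2$. Hence a divisor of $\det a$ whose restriction contains $k$ of the three factors has width $2k$ in $z_1$ and $z_2$. Restriction to $z_2=1$ shows that it has width $2k$ in $z_3$ as well. In particular, a divisor with $k=0$ is a unit.

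If $\det a$ is reducible, it therefore has an irreducible factor $P$ with $k=1$. Normalize $P$ to have exponents in $\{-1,0,1\}$. Replacing $z_l$ by $z_l^{-1}$ gives a factor with the same restriction to $z_3=1$. Since the restriction of $\det a$ has no repeated factor, this factor is $\pm P$. The minus sign would make $P$, and hence $\det a$, vanish identically on $z_l=1$.

Thus $P$ is affine in each $s_l$, and its cofactor has degree at most two in each $s_l$. Both $1/\eta_l$ and $s_l/\eta_l$ are affine in $t_l$, so $F$ has a factor that is affine in each $t_l$. Its restrictions to the coordinate planes force it to be proportional to

$$\widetilde P=t_1+t_2+t_3+\alpha_{12}t_1t_2+\alpha_{13}t_1t_3+\alpha_{23}t_2t_3+\alpha_0t_1t_2t_3,\qquad \alpha_{kl}>-1.$$

At $t_3=1$, the three factors in (17) are irreducible, because $0<\kappa<1$. Each is symmetric in $t_1,t_2$ and of degree one in both. The restriction of $\widetilde P$ is proportional to one of them, so $\alpha_{13}=\alpha_{23}$. By symmetry all the $\alpha_{kl}$ are equal. Comparing coefficients with the three factors in turn, we find that $\widetilde P(t,t,t)/t$ is proportional to one of

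$$t^2-3t+3(1+\kappa),\qquad t^2+3\kappa,\qquad 2t^2-3t-3\kappa.$$

The first two have nonreal roots, and the third has a negative root different from $-3\kappa$. None divides (18). Hence (F) holds, and Theorem 1 gives (a).

Finally, suppose that $RA$ is a block H-matrix of either type, with block diagonal $D(RA)$. Then $I-D(RA)^{-1}RA$ is a contraction in a weighted block maximum norm. So $D(RA)^{-1}R$ defines a convergent method [4], of range at most $w+m$. After decreasing $c$, this proves (c). ∎

The method enters these proofs only through (3), so Theorem 1 and Theorem 3(a) also allow auxiliary variables, such as overlapping copies or interface data. To be precise, cover $\mathcal N$ by sets $S_\ell$ of diameter at most $m$, and let $(Ju)_\ell$ be an injective linear function of $u|_{S_\ell}$. Consider an iteration $U^{p+1}=TU^{\tau(p)}+Rb$ with $J=TJ+RA$, which converges to $JA^{-1}b$ for all initial vectors and admissible delays. Suppose that block $\ell$ uses only entries of $b$ and blocks within distance $w$ of $S_\ell$. Then Lemma 1 gives (3) with $\pi_x(u)=\max_{S_\ell\ni x}\|(Ju)_\ell\|_\ell$, and the rest is unchanged.

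The results have three limitations. The proof of Theorem 1 gives no numerical value for its exponent. In two dimensions the determinant of (15) splits into two factors of order two, so (F) fails, and larger blocks in plane isotropic elasticity are not covered. Finally, the theorems concern fixed linear updates under all the delays admitted in [1]. They do not exclude convergence under bounded or random delays, or with a coarse correction of global range.

## REFERENCES

[1] D. J. Evans and Z.-Z. Bai. On the convergence of the generalized asynchronous multisplitting block two-stage relaxation methods for the large sparse systems of mildly nonlinear equations. *Eleventh International Conference on Domain Decomposition Methods*, 1999.

[2] Z.-Z. Bai, V. Migallón, J. Penadés and D. B. Szyld. Block and asynchronous two-stage methods for mildly nonlinear systems. *Numerische Mathematik*, 82:1–20, 1999.

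[3] D. Chazan and W. Miranker. Chaotic relaxation. *Linear Algebra and its Applications*, 2:199–222, 1969.

[4] M. N. El Tarazi. Some convergence results for asynchronous algorithms. *Numerische Mathematik*, 39:325–340, 1982.

[5] F. Magoulès, D. B. Szyld and C. Venet. Asynchronous optimized Schwarz methods with and without overlap. *Numerische Mathematik*, 137:199–227, 2017.

[6] H. Avron, A. Druinsky and A. Gupta. Revisiting asynchronous linear solvers: provable convergence rate through randomization. arXiv:1304.6475.

[7] E. Carson and Y. Ma. Asynchronous Jacobi and randomized Gauss–Seidel methods in shared and distributed memory: a unified convergence-rate analysis. arXiv:2609.15605, 2026.

[8] A. El Kerim, P. Gosselet and F. Magoulès. Asynchronous global-local non-invasive coupling for linear elliptic problems. arXiv:2211.13073, 2022.

[9] G. Pólya. Liegt die Stelle der größten Beanspruchung an der Oberfläche? *Zeitschrift für Angewandte Mathematik und Mechanik*, 10:353–360, 1930.

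[10] G. Kresin and V. Maz'ya. *Maximum Principles and Sharp Constants for Solutions of Elliptic and Parabolic Systems*. American Mathematical Society, 2012.

[11] V. Yu. Protasov. The generalized joint spectral radius. A geometric approach. *Izvestiya: Mathematics*, 61:995–1030, 1997.

[12] U. Oberst. Multidimensional constant linear systems. *Acta Applicandae Mathematicae*, 20:1–175, 1990.

[13] M. F. Atiyah and I. G. Macdonald. *Introduction to Commutative Algebra*. Addison-Wesley, 1969.

[14] M. Guadie and E. Malinnikova. On three balls theorem for discrete harmonic functions. *Computational Methods and Function Theory*, 14:721–734, 2014.

[15] C. de Boor. Divided differences. *Surveys in Approximation Theory*, 1:46–69, 2005.
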